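# No Mesh Independent Global Rate for the Projected Red–Black V-cycle, Even for an Untouched Obstacle

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $\Omega=(0,1)^d$ with $d\ge2$, and let $f,\psi\in L^\infty(\Omega)$. We study the obstacle problem
$$\min_{v\in K}F(v),\qquad F(v)=\tfrac12a(v,v)-\int_\Omega fv,\qquad K=\{v\in H_0^1(\Omega): v\ge\psi\text{ a.e.}\},\tag{1}$$
where $a(v,w)=\int_\Omega\nabla v\cdot\nabla w$.

Tai, Heimsund and Xu [THX01] solve its finite element version by corrections along the nodal basis functions of $J$ nested meshes. Every correction respects the obstacle on the finest mesh. Their aim is a rate that does not depend on the mesh. The bound they prove for the parallel method still deteriorates with $J$, but their sequential V-cycle showed a rate of about 0.6 on five, six and seven levels.

The global estimates for related sequential methods [Tai03, Bad14] also depend on $J$; see the survey [GK09]. Park [Par27] recently found the sharp mesh dependence of the worst contraction factor of one sweep. That worst case is taken over all loads, and the lower bound rests on a set of nodes chosen for each mesh. It leaves open whether a *fixed* problem with a simple contact set is solved at a uniform rate, perhaps a sublinear one, or one that sets in after a few cycles.

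We show that it is not. The result concerns the V-cycle of [THX01] on uniform meshes with symmetric red–black ordering, with any fixed damping in $(0,1]$ and any fixed number of smoothing steps. Suppose that $\psi$ is continuous on some ball and that $K$ contains a Lipschitz function. Then there is **one** initial function $u^0\in K$ for which the number of cycles needed to remove one percent of the energy error tends to infinity with $J$. This holds even for $f=0$ and $\psi=-1$, where the solution never touches the obstacle and the method reduces to linear multigrid near the solution. The proof does not estimate how fast the number of cycles grows.

The idea is to hide perturbations of very small energy in $u^0$. In a prescribed cycle, the fine levels turn some of them into narrow dips that nearly reach the obstacle. These *pins* keep the coarse levels from lowering the iterate. Each cycle has its own supply of pins.

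That a few contact nodes disable coarse basis functions is well known [Kor94, GK09, Par27]. Here the iteration itself creates those nodes. We build the pins by adding copies of a few functions at widely separated scales, a classical way to disprove maximum norm inequalities; compare [dLM64].

## The algorithm and two of its properties

Let $h_j=2^{-j}$ for $j\ge1$. The mesh of level $j$ cuts each closed dyadic cube of side $h_j$ into the $d!$ Kuhn simplices around the diagonal $(1,\dots,1)$. Let $M_j\subset H_0^1(\Omega)$ be the corresponding nested piecewise linear spaces. We call their nodal basis functions *hats*.

A node $h_j(i_1,\dots,i_d)$ is *red* if $i_1+\dots+i_d$ is even, and *black* otherwise. The stiffness matrix is $h_j^{d-2}$ times the $(2d+1)$-point stencil, so hats of the same level and colour are $a$-orthogonal.

We write $|v|_{1,\omega}=\|\nabla v\|_{L^2(\omega)}$ and $|v|_1=|v|_{1,\Omega}$, and extend functions by zero. Orthogonality and adjoints refer to $a$. Constants never depend on $J$.

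As in [CN00], data are discretized by local means. At an interior node, the value of $\Pi_Jv\in M_J$ is the mean of $v$ over the cube of side $h_J$ centred there. The operators $\Pi_J$ are uniformly bounded on $H_0^1$ and on the Lipschitz functions in $H_0^1$, and $\Pi_Jv\to v$ in $H_0^1$. Put $K_J=\{v\in M_J:v\ge\Pi_J\psi\}$, so that $\Pi_JK\subset K_J$.

**Algorithm 1** *Fix $\alpha\in(0,1]$ and an integer $\nu\ge1$. For $u^0\in K$, set $u_J^0=\Pi_Ju^0$. A correction with a hat $\phi$ replaces the current iterate $v$ by*
$$v+\alpha t^*\phi,\qquad t^*=\arg\min\{F(v+t\phi):v+t\phi\in K_J\}.\tag{2}$$
*A colour step corrects successively, in any order, with all hats of one level and one colour. Two sweeps lead from $u_J^n$ to $u_J^{n+1}$.*

- *Downward: for $j=J,\dots,1$, repeat $\nu$ times a red step followed by a black step.*
- *Upward: for $j=1,\dots,J$, repeat $\nu$ times a black step followed by a red step.*

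This is Algorithm 2 of [THX01] in V-cycle order, with $\alpha=1$ also allowed. We put $d_n=F(u_J^n)-\min_{K_J}F$.

Let $u_*\in H_0^1$ solve $-\Delta u_*=f$. By odd reflection and interior regularity, $u_*$ is Lipschitz. Let $P_\phi$ be the orthogonal projection onto the span of $\phi$. The number $t^*$ lies between zero and the unconstrained minimizer. Hence (2) acts by
$$v-u_*\ \longmapsto\ (I-\theta P_\phi)(v-u_*),\qquad 0\le\theta\le\alpha.\tag{3}$$
We may take $\theta=\alpha$ whenever $v-\Pi_J\psi\ge\|P_\phi(v-u_*)\|_\infty$ on $\operatorname{supp}\phi$.

An *$n$-run* is a product $R$ of factors $I-\theta P_\phi$, in the order of $n$ cycles, with an arbitrary $\theta\in[0,\alpha]$ in each factor. It is a linear contraction in $H_0^1$. Deleting factors from an $n$-run gives another $n$-run. In particular, $R^{>j}$ denotes $R$ with the factors of levels $\le j$ deleted.

Runs on fine levels are local. Suppose that $R$ uses only levels $\ge j$. Let $\omega'$ be the $C_0nh_j$-neighbourhood of a set $\omega$, where $C_0=16\nu\sqrt d$. Then $Rv|_\omega$ depends only on $v|_{\omega'}$, and
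$$|Rv|_{1,\omega}\le|v|_{1,\omega'}.\tag{4}$$
Indeed, by orthogonality a colour step equals $I-\sum_\phi\theta_\phi P_\phi$, so it carries information across at most one support. We may therefore delete all hats not supported in $\omega'$. Each remaining factor acts only in $\omega'$ and does not increase the energy.

For $0<\beta<1$ we use the Morrey norm
$$\|v\|_\beta=\sup_{x,\,r>0}r^{1-d/2-\beta}|v|_{1,B(x,r)}.$$
Morrey's embedding and the Cauchy–Schwarz inequality give, for $\phi$ of level $j$,
$$\|v\|_{C^\beta}\le C\|v\|_\beta\le C'\|\nabla v\|_\infty,\qquad \|P_\phi v\|_\infty\le Ch_j^{1-d/2}|v|_{1,\operatorname{supp}\phi}\le C'h_j^\beta\|v\|_\beta.\tag{5}$$

The analysis rests on two properties, which are verified in later sections.

**Lemma 1** *There are $\beta\in(0,1)$ and constants $C_n$ such that $\|Rv\|_\beta\le C_n\|v\|_\beta$ for every $n$-run $R$.*

We need two consequences. First, sum (5) over the levels. During any stretch of an $n$-run that visits only levels $>j$, the image of $v$ changes in the maximum norm by at most
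$$C_nh_j^\beta\|v\|_\beta.\tag{6}$$

Second, $R-R^{>j}$ telescopes into terms $-R''\theta P_\phi R'$, one for each nontrivial factor of level $\le j$. Here $R'$ is the part of $R^{>j}$ before that factor, and $R''$ is the part of $R$ after it. The number of terms is bounded in terms of $n$ and $j$, so
$$\|(R-R^{>j})v\|_\beta\le C_{n,j}\max|P_\phi R'v|_1\le C_{n,j}|v|_1.\tag{7}$$

**Lemma 2** *Let $n\ge1$ and $\eta>0$, and let $Q\subset\bar\Omega$ be a dyadic cube of side $h_j$. There is a smooth $\xi$, supported in $Q$ and with $|\xi|_1\le\eta$, for which the following holds when $J$ is large. Apply to $\Pi_J\xi$ the factors of levels $>j$, all with $\theta=\alpha$, until the end of the $n$-th downward sweep. Then:*

1. *Every function $y$ that occurs, including $\Pi_J\xi$, satisfies $y\ge-1-\eta$.*
2. *If $\phi$ is the next hat applied to $y$, then $\|P_\phi y\|_\infty\le\eta$.*
3. *The last function satisfies $y(x)\le-1+\eta$ at some $x\in Q$.*

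## The stagnation of the V-cycle

The main result says that, after a small perturbation, the initial function itself acts as an obstacle.

**Theorem 1** *Let $\psi$ be continuous on a nonempty open set $G\subset\Omega$. Let $w\in K$ be Lipschitz, with $w>\psi$ on $G$. For every $\varepsilon>0$ there is $u^0\in K$ with $|u^0-w|_1\le\varepsilon$ such that Algorithm 1 satisfies*
$$\limsup_{J\to\infty}\int_G(w-u_J^n)^+\le\varepsilon\qquad\text{for every }n.\tag{8}$$

**Proof.** It suffices to take $\varepsilon\le1$ and obtain the bound $C\sqrt\varepsilon$ in (8), with $C$ independent of $n$ and $\varepsilon$.

Choose a finite union $A_1\subset G$ of dyadic cubes with $|G\setminus A_1|\le\varepsilon$. Choose $\gamma\in(0,\varepsilon]$ with $w-\psi\ge\gamma$ on $A_1$. Set
$$\gamma_n=(1-2^{-n})\gamma,\qquad\delta_n=(\gamma_{n+1}-\gamma_n)/15,\qquad w_1=w.$$

*The construction.* Suppose that a Lipschitz function $w_n$ and a finite union $A_n$ of dyadic cubes are given. Write $\delta=\delta_n$. By Lemma 1, the functions
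$$v_n=u_*+R(\Pi_Jw_n-u_*),\tag{9}$$
for all $J$ and all $n$-runs $R$, are equicontinuous. Divide $A_n$ into dyadic cubes, called cells, on which all these functions, as well as $w$ and $\psi$, oscillate by at most $\delta$.

Around the centre $p$ of each cell take an open cube $O$ with dyadic vertices, strictly inside the cell. Make the total volume of these cubes at most $2^{-n}\varepsilon$, and remove them from $A_n$ to get $A_{n+1}$. Let $O'$ be the cube concentric with $O$ and of half its side.

Choose $j=j_n$ so large that every $O$ has side greater than $8C_0nh_j$. By (5) and (6), we may also require that:

- $v_n$ changes by at most $\delta$ during any stretch on levels $>j$;
- $\|P_\phi(v_n-u_*)\|_\infty\le\delta$ for all hats of levels $>j$.

By (5) and (7), there is $\kappa_n>0$ such that $|g|_1\le\kappa_n$ implies
$$\|r\|_\infty\le\delta,\qquad\|P_\phi r\|_\infty\le\delta,\qquad\text{where }r=(R-R^{>j})\Pi_Jg,\tag{10}$$
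for all $J$, all $n$-runs $R$ and all hats $\phi$.

In each cell take a dyadic cube $Q$ of side $h_j$ with vertex $p$. Let $\xi$ be given by Lemma 2, and put
$$\lambda=w(p)-\psi(p)-\gamma_n-8\delta>0.$$Let $g_n$ be the sum of the functions $\lambda\xi$ over the cells. Take $\eta$ so small that $\lambda\eta\le\delta$ in every cell and
$$|g_n|_1\le2^{-n}\min(\varepsilon,\kappa_1,\dots,\kappa_n).$$
Set $w_{n+1}=w_n+g_n$ and continue.

Define $u^0=w+\sum_ng_n$. Then $|u^0-w|_1\le\varepsilon$. Lemma 2(1) gives $\xi\ge-1-\eta$ on letting $J\to\infty$. The cubes $Q$ of all stages are disjoint, and on each of them
$$u^0-\psi\ge w(p)-\psi(p)-\lambda-3\delta>0.$$
Thus $u^0\in K$.

*The induction.* Run Algorithm 1 from $u^0$. At any moment let $\hat u$ be the current iterate, and let $R$ be the product of the factors (3) used so far. Define $v_n$ by (9) with this $R$. We claim that, for each $n$ and all large $J$,
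$$v_n\ge w-\gamma_n\quad\text{on }A_n,\quad\text{from the start until the end of cycle }n-1.\tag{11}$$
For $n=1$ this follows from the uniform convergence of $\Pi_Jw$ to $w$.

Assume (11) for $n$, and fix a cell of stage $n$. Apply (10) to $g=\sum_{i\ge n}g_i$. Apart from $\lambda\xi$, this sum vanishes in $O$. Locality therefore gives, throughout the first $n$ cycles,
$$\hat u=v_n+\lambda y+r\quad\text{on }O',\qquad y=R^{>j}\Pi_J\xi.\tag{12}$$
Only hats supported in $O'$ can change $y$. For large $J$ we also have $|\Pi_J\psi-\psi(p)|\le\delta$ on $O'$.

Consider the time until the $n$-th downward sweep has completed level $j+1$. By (11) and the choice of $j$, we have $v_n\ge w(p)-\gamma_n-2\delta$ on the cell. Suppose that, so far, $\theta=\alpha$ for every hat of level $>j$ supported in $O'$. Then $y$ is the function of Lemma 2, and on $O'$
$$\hat u-\Pi_J\psi\ge(w(p)-\gamma_n-2\delta)-(\lambda+\delta)-\delta-(\psi(p)+\delta)=3\delta.$$
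For the next such hat, each of the three terms in (12) contributes at most $\delta$ to $\|P_\phi(\hat u-u_*)\|_\infty$. Hence $\theta=\alpha$ again.

By Lemma 2(3), this stretch ends with $\lambda y(x)\le-\lambda+\delta$ at some $x\in Q$. The cycle now visits the levels $\le j$, downward and then upward, while $y$ stays fixed. Since $\hat u(x)\ge\Pi_J\psi(x)$, identity (12) forces
$$v_n(x)\ge\psi(p)+\lambda-3\delta=w(p)-\gamma_n-11\delta.$$
Thus $v_n\ge w-\gamma_n-13\delta$ on the whole cell. The rest of the cycle uses only levels $>j$ and costs at most one more $\delta$. So $v_n\ge w-\gamma_n-14\delta$ on $A_n$ throughout the first $n$ cycles.

Finally, $v_{n+1}-v_n=R\Pi_Jg_n$. On $A_{n+1}$ the function $R^{>j}\Pi_Jg_n$ vanishes, so (10) gives $|v_{n+1}-v_n|\le\delta$ there. This proves (11) for $n+1$.

*The conclusion.* At the end of cycle $n$ we have $v_{n+1}\ge w-\varepsilon$ on $A_{n+1}$, and
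$$|u_J^n-v_{n+1}|_1\le C\varepsilon,\qquad|G\setminus A_{n+1}|\le2\varepsilon.$$
Also $|u_J^n|_1\le C$, because runs are contractions. The Friedrichs and Cauchy–Schwarz inequalities now give $\int_G(w-u_J^n)^+\le C\sqrt\varepsilon$. ∎

**Corollary 1** *Suppose that $\psi$ is continuous on some ball and that $K$ contains a Lipschitz function. For every $\varepsilon>0$ there is $u^0\in K$ such that*
$$\liminf_{J\to\infty}\frac{d_n}{d_0}\ge1-\varepsilon\qquad\text{for every }n.$$
*If $f=0$ and $\psi=-1$, then $u^0$ can be taken arbitrarily close in $H^1$ to the solution $0$.*

**Proof.** Let $G$ be the ball and $w_0\in K$ the Lipschitz function. Choose $0\le\rho\in C_c^\infty(G)$ such that the solution $v\in H_0^1$ of $-\Delta v=\rho$ has $|v|_1=1$. Then $v$ is Lipschitz and positive in $\Omega$.

Apply Theorem 1 to $w=w_0+tv$, with tolerance $1$. For each $n$ and all large $J$,
$$|u_J^n|_1\ge a(u_J^n,v)=\int\rho\,u_J^n\ge t-C,\qquad|u_J^0|_1\le t+C,$$
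where $C$ is independent of $t$ and $n$. The numbers $\min_{K_J}F$ are bounded. For large $t$ we therefore get $d_n\ge t^2/2-Ct$ and $d_0\le t^2/2+Ct$, which proves the first assertion.

For the second, take $w=tv$ with any $t>0$, and tolerance $\varepsilon't$. Now $d_n=\frac12|u_J^n|_1^2$, and the same computation gives $d_n/d_0\ge1-C\varepsilon'$. ∎

After rescaling the square, the discontinuous test obstacle of [THX01] satisfies these assumptions. For Lipschitz obstacles, stagnation along a sequence of meshes is typical in the sense of Baire.

**Corollary 2** *Let $\psi$ be Lipschitz, with $\psi\le0$ on $\partial\Omega$, and let $u$ solve (1). For every $u^0$ in a dense $G_\delta$ subset of $K\subset H_0^1$, there is a sequence $J_k\to\infty$ such that*
$$\liminf_{k\to\infty}\|u_{J_k}^n-u\|_{L^1}\ge\int_\Omega(u^0-u)^+\qquad\text{for every }n.$$

**Proof.** Let $\mathcal O_k$ consist of those $u^0\in K$ for which some $J\ge k$ satisfies $\int(u^0-u_J^n)^+<1/k$ for all $n\le k$. This set is open, because $u^0\mapsto u_J^n$ is continuous.

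The functions $\max(v,\psi)+t\operatorname{dist}(\cdot,\partial\Omega)$, with $v\in C_c^\infty(\Omega)$ and $t>0$, are dense in $K$. Theorem 1 applies to them with $G=\Omega$, so $\mathcal O_k$ is dense. By Baire's theorem, $\bigcap_k\mathcal O_k$ has the required properties. ∎

## Hölder estimates for the multigrid decomposition

**Proof of Lemma 1.** It suffices to treat a single sweep. Let $\|v\|_\beta=1$, and let $S_j$ be the product of the factors of level $j$, with $S_j=I$ for $j>J$. Large balls are covered by contractivity. We must bound the energy norm of the result on balls of radius $h_j$ by $Ch_j^{d/2-1+\beta}$.

*The downward sweep.* When a hat of level $i$ is used, only levels $\ge i$ have acted. By (4) and (5), its correction is at most $Ch_i^\beta$. The corrections of the levels $i<j$ thus have total gradient at most
$$C\sum_{i<j}h_i^{\beta-1}\le Ch_j^{\beta-1}.$$
The function produced by the levels $\ge j$ is controlled by (4). This gives the bound for every $\beta\in(0,1)$.

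*The upward sweep.* We first show that, for some $\beta\in(0,1/2)$,
$$\|\nabla S_j\cdots S_{i+1}g\|_\infty\le Ch_j^{-1}(h_j/h_i)^{2\beta}\|g\|_\infty,\qquad g\in M_i,\quad j\ge i.\tag{13}$$
The argument is of the kind used for positive subdivision schemes [CDM91].

Allow piecewise linear functions to have nonzero boundary values, which are never updated. On functions of level $j$, each factor of $S_j$ replaces one nodal value by a convex combination of that value and the mean of its $2d$ neighbours. So $S_j$ preserves constants and order.

Let $\phi$ be the nodal basis function of level $j-1$ at a node $x$. The nodes of level $j$ at which $\phi>0$ are the points $x\pm h_j\mathbf 1_I$ of $\bar\Omega$, where $I\subset\{1,\dots,d\}$. There $\phi\ge1/2$, and each of these nodes has an axis neighbour in the same set. A colour step therefore reduces the minimum over this set by a factor of at most $2d$. By linearity,
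$$S_jg\ge cg\quad\text{for all }g\ge0\text{ of level }j-1,\qquad c=\tfrac12(2d)^{-2\nu}.\tag{14}$$

Write $g_j=S_j\cdots S_{i+1}g$. Fix $x\in\bar\Omega$, put $\varrho=C_0+2\sqrt d+1$, and let $B_j=B(x,\varrho h_j)\cap\bar\Omega$. Normalize $g_j$ to have range $[0,1]$ on $B_j$. Replacing it by $1-g_j$ if necessary, assume $g_j(x)\ge1/2$. Then $g_j\ge1/4$ on $B_{j+q}$, where $q$ is fixed so that $\varrho2^{-q}\le1/(4\sqrt d)$.

By locality, truncating all nodal values of $g_j$ to $[0,1]$ does not affect $g_{j+q}$ on $B_{j+q}$. Hence (14) gives $c^q/4\le g_{j+q}\le1$ there. We have shown that
$$\operatorname{osc}_{B_{j+q}}g_{j+q}\le(1-c^q/4)\operatorname{osc}_{B_j}g_j.$$
Iteration and the inverse inequality prove (13).

Now use the identity
$$S_j\cdots S_1v=v+\sum_{i\le j}S_j\cdots S_{i+1}(S_i-I)v.$$
By (4) and (5), the function $(S_i-I)v\in M_i$ has maximum norm at most $Ch_i^\beta$. By (13), the sum has gradient at most
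$$Ch_j^{2\beta-1}\sum_{i\le j}h_i^{-\beta}\le Ch_j^{\beta-1}.$$
Applying (4) to the remaining levels finishes the proof. ∎

## The linear cycle on the torus

From now on $\theta=\alpha$ in every factor that is present. We also let the colour steps act on $\mathbb Z^d$-periodic functions, with the energy taken over one period and constants ignored.

Fix a coarsest level, on $\Omega$ or on the torus. Let $D_J$ and $U_J=D_J^*$ be the downward and upward sweeps. We first check that both converge strongly as $J\to\infty$.

The strengthened Cauchy–Schwarz inequality [Xu92] gives $|\sum t_\phi\phi|_1^2\le C\sum t_\phi^2|\phi|_1^2$, where the sums run over the hats of all levels. Each factor lowers the squared norm by at least the squared norm of its correction. Hence, for $J'>J$,
$$|U_{J'}v-U_Jv|_1^2\le C\big(|U_Jv|_1^2-|U_{J'}v|_1^2\big),$$
and $U_Jv$ converges.

For the downward sweep let $v$ be smooth, and let $z$ be the change made by the levels $J',\dots,J+1$. A colour step of level $j$ makes a change of at most $Ch_j|v|_1$ in $L^2$. Since $|v+z|_1\le|v|_1$,
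$$|D_{J'}v-D_Jv|_1^2\le|z|_1^2\le2\int z\,\Delta v=O(h_J).$$
By density, $D_J$ converges strongly.

Call the limits $D$ and $U=D^*$. Let $E_i$ be the result of $i$ sweeps:
$$E_{2i}=(UD)^i,\qquad E_{2i+1}=D(UD)^i.$$

**Lemma 3** *On the torus, with all levels $j\ge1$, there are no odd $N$ and numbers $c_i\ge0$ such that $E_N=\sum_{i<N}c_iE_i$.*

**Proof.** Write $D=SD'$ and $U=U'S^*$, where $S$ is the product of the colour steps of level 1.

*A test function.* Let $z=z(x_1)$ be the periodic function of level 1 with $z(0)=1$ and $z(1/2)=-1$. We claim that
$$a(U'z,z)>0,\qquad\text{and}\qquad a(Uz,z)>0\ \text{ unless }(d,\alpha)=(2,1).\tag{15}$$

Let $\bar v(t)$ be the mean of $v$ over the plane $x_1=t$. Then $a(v,z)=8(\bar v(0)-\bar v(1/2))$. For a finite element function and one of its grid planes, $\bar v$ is the mean of the nodal values.

View a function of level $j-1$ on level $j$. Each node is the midpoint of two coarse nodes $y$ and $y+h_{j-1}\mathbf 1_I$, and its colour is the parity of $|I|$. Averaging over $y$ shows that the red and the black mean in each plane both equal the linear interpolant of the coarse plane means.

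A red step maps the red and black plane means $(r,b)$ to $((1-\alpha)r+\alpha\Lambda b,\ b)$, and a black step acts symmetrically. Here $\Lambda$ is the convolution with symbol
$$\ell(\omega)=(d-1+\cos\omega)/d\ge0.$$
Smoothing therefore multiplies the plane means by $s(\Lambda)$. The polynomial $s$ has nonnegative coefficients, with $s(1)=1$ and $s(0)=(1-\alpha)^\nu$.

Expand the plane means on level $j$ as $\sum_{k\bmod 2^j}\hat v_k^{\,j}e^{2\pi ikt}$. The above shows that
$$\hat v_k^{\,j}=\cos^2(\pi kh_j)\,s(\ell(2\pi kh_j))\,\hat v_k^{\,j-1}.$$
Starting from $z$, all coefficients are nonnegative and only odd $k$ occur. Keeping only $k=1$ gives
$$a(U'z,z)\ge16\prod_{j\ge2}\cos^2(\pi h_j)\,s(\ell(2\pi h_j))>0,$$
because the factors are positive and equal $1-O(h_j^2)$. Including level 1 multiplies all plane means by $s(1-2/d)$. This proves (15).

*A symmetry.* Let $\tau=(\frac14,\frac14,0,\dots,0)$ and $X=\{v:v(\cdot+2\tau)=-v\}$. The shift by $2\tau$ and the reflection $x\mapsto-x$ preserve all meshes and colours. So $X$, and its even and odd parts, are invariant under every colour step. We restrict all operators to $X$. Let $Z$ be the space of level 1 functions in $X$; it contains $z$.

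Periodic functions of level 1 are even, so $D=D'$ on odd functions. The shift by $\tau$ preserves the meshes and colours of all levels $j\ge2$, and it exchanges the even and odd parts of $X$. Hence
$$\|D'\|=\|D\|=:\sigma_*,$$
and $\sigma_*>0$ by (15).

Let $X_*=\ker(UD-\sigma_*^2)$. For $v\in X_*$ we get $|SD'v|_1=|D'v|_1$. No colour step of level 1 can then change $D'v$, so $D'v\perp Z$. Equivalently,
$$U'Z\perp X_*.\tag{16}$$

*The contradiction.* Suppose that the relation holds, and write
$$\Phi(\sigma)=\sigma^N-\sum_{i<N}c_i\sigma^i=p(\sigma^2)+\sigma q(\sigma^2).$$
With $E=D^*D$, the relation reads $Dq(E)=-p(E)$. Thus $Eq(E)^2=p(E)^2$, which is a nontrivial polynomial equation of degree $N$. So $E$ has finite spectrum, and every eigenvalue $\sigma^2$ satisfies $\Phi(\sigma)\Phi(-\sigma)=0$.

One of $\pm\sigma_*$ is a root of $\Phi$, so $\sum c_i\sigma_*^{i-N}\ge1$. Consequently $\Phi(\sigma)<0$ for $0<\sigma<\sigma_*$. If such a $\sigma^2$ is an eigenvalue, then $p(\sigma^2)=\sigma q(\sigma^2)\ne0$. On its eigenspace $D=-\sigma I$, and therefore also $U=-\sigma I$.

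Let $Y$ be the sum of these eigenspaces. We have an orthogonal decomposition
$$X=\ker D\oplus Y\oplus X_*.$$
The space $Y$ is invariant under $D$ and $U$, and $U\le0$ on $Y$.

Suppose that $(d,\alpha)\ne(2,1)$. The vector $Uz=U'S^*z$ is orthogonal to $\ker D$. By (16) it is orthogonal to $X_*$, so it lies in $Y$. Let $z_Y$ be the projection of $z$ onto $Y$. Then $a(Uz,z)=a(Uz_Y,z_Y)\le0$, contrary to (15).

Finally let $d=2$ and $\alpha=1$. Then $Z$ is spanned by $z(x_1)$ and $z(x_2)$, and $S^*Z=0$. Hence $Y=DY$ is orthogonal to $Z$.

If $Dv=0$, then $D'v=(I-S)D'v\in Z$. Also $D'v$ is orthogonal to the black hats of level 2, which were relaxed last. Testing with the hats at $(0,\frac14)$ and $(\frac14,0)$ gives $D'v=0$. Thus $U'z\perp\ker D$, and (16) puts $U'z$ in $Y$. It follows that $a(U'z,z)=0$, again contrary to (15). ∎

## The construction of the pins

Fix $n$, and put $N=2n-1$ and $B=(\frac14,\frac34)^d$. Choose $j_0$ with $C_0nh_{j_0}\le1/8$. Let $\tilde E_i$ be the limit operators on $\Omega$ formed with the levels $>j_0$.

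Call $\zeta\in C_c^\infty(B)$ *silent* if $\tilde E_i\zeta\perp M_{j_0}$ for $0\le i\le N$. By Lemma 1, the result of $i$ sweeps over the levels $j_0<j\le J$, applied to $\Pi_J\zeta$, converges to $\tilde E_i\zeta$ uniformly as well as in $H^1$.

**Lemma 4** *There are silent functions $\zeta_1,\dots,\zeta_m$ and points $x_1,\dots,x_m\in\Omega$ such that the numbers $b_i=\sum_{r=1}^m(\tilde E_i\zeta_r)(x_r)$ satisfy $b_i\ge0$ for $i<N$ and $b_N=-1$.*

**Proof.** The vectors $(b_0,\dots,b_N)$ of this form make up a linear space. If the assertion fails, Farkas' lemma gives numbers $c_i\ge0$ such that
$$T=\tilde E_N-\sum_{i<N}c_i\tilde E_i$$
annihilates every silent function. Silent functions have finite codimension in $C_c^\infty(B)$, so $T$ has finite rank on $H_0^1(B)$.

Let $g$ be smooth and periodic, and set
$$g_k(x)=\min\big(h_k,\operatorname{dist}(x,\mathbb R^d\setminus B)\big)\,g(x/h_k).$$
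These functions are uniformly Lipschitz and tend weakly to zero. Hence $|Tg_k|_1\to0$.

Let $v_i$ be the result of $i$ limit sweeps applied to $g_k$, using only the levels $>k$. Consider a layer of width $O(h_k)$ around $\partial B$. Away from this layer, locality shows that $\nabla v_i$ equals $(\nabla E_ig)(x/h_k)$ in $B$ and vanishes outside $B$. Here $E_i$ is the operator on the torus. By (4), the energy norm of $v_i$ in the layer is $O(h_k^{1/2})$.

We claim that the projection of $v_i$ onto $M_k$ also has norm $O(h_k^{1/2})$. Fix a coordinate direction. Each Kuhn simplex has exactly one edge $e$ in that direction. So the union $\omega_e$ of the simplices of level $k$ containing $e$ is a period cell of the lattice $h_k\mathbb Z^d$. On $\omega_e$, the derivative of any $y\in M_k$ in that direction is constant. The same derivative of $v_i$ has integral zero over $\omega_e$, unless $\omega_e$ meets the layer. Therefore $|a(v_i,y)|\le Ch_k^{1/2}|y|_1$, as claimed.

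The product of the steps on levels $\le k$ is a contraction that fixes $M_k^\perp$. By induction on $i$, we get $|\tilde E_ig_k-v_i|_1\to0$. It follows that
$$0=\lim_{k\to\infty}|Tg_k|_1^2=|B|\,\Big|\Big(E_N-\sum_{i<N}c_iE_i\Big)g\Big|_1^2.$$
Since $g$ was arbitrary, this contradicts Lemma 3. ∎

**Proof of Lemma 2.** Extend the list $(\zeta_l,x_l)$ of Lemma 4 periodically to $1\le l\le mL$, where $L$ is large. Let $q$ be a large integer, to be fixed below, and put $k_l=j+(l-1)q$.

Starting from $Q_1=Q$, we define nested dyadic cubes $Q_l$ of side $h_{k_l}$. Let $\xi_l$ and $p_l$ be the copies of $\zeta_l$ and $x_l$ under the scaling and translation of $\bar\Omega$ onto $Q_l$. Choose $Q_{l+1}\subset Q_l$ containing $p_l$. Set
$$\xi=\frac1L\sum_{l=1}^{mL}\xi_l.$$
On $Q_l\setminus Q_{l+1}$, and on all of $Q_l$ when $l=mL$, a geometric sum gives $|\nabla\xi|\le C2^{k_l}/L$. Since $d\ge2$,
$$|\xi|_1^2\le CL^{-2}\sum_l2^{(2-d)k_l}\le C/L.$$

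At any moment let $y_l$ be the result of applying to $\Pi_J\xi_l$ only the factors of levels $>k_l+j_0$. The scaling preserves meshes and colours on these levels, and $y_l$ stays supported away from $\partial Q_l$. Hence $y_l$ is an exact copy of the corresponding iterate for $\zeta_l$.

Because $\zeta_l$ is silent, the projection of $y_l$ onto $M_{k_l+j_0}$ after each downward sweep tends to zero as $J\to\infty$. The first inequality in (7) gives, uniformly over all moments,
$$\Big\|y-\frac1L\sum_ly_l\Big\|_\infty\to0\qquad(J\to\infty).\tag{17}$$

By Lemma 1, (6) and scaling, there is a constant $C_*$, independent of $l$, $q$ and $L$, with the following properties.

- $|y_l|\le C_*$.
- The oscillation of $y_l$ on $Q_{l+1}$ is at most $C_*2^{-\beta q}$.
- $y_l$ does not change on levels $\le k_l$, and it changes by at most $C_*2^{-\beta q}$ during any stretch on levels $>k_{l+1}$.

Choose $q$ with $C_*2^{-\beta q}\le1/L$. For large $J$, the value $y_l(p_l)$ after $i$ sweeps is also within $1/L$ of $(\tilde E_i\zeta_l)(x_l)$.

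Consider a moment of sweep $i\le N$ at which level $j'$ is being processed, and a point $x\in Q$. Let $l^*\le mL$ be the last index with $x\in Q_{l^*}$. The copies with $l>l^*$ vanish at $x$.

With at most one exception, the indices $l<l^*$ form two consecutive blocks: those with $k_{l+1}<j'$ and those with $k_l\ge j'$. Up to an error $O(1/L)$ in each term, $y_l(x)$ equals $(\tilde E_{i-1}\zeta_l)(x_l)$ on one block and $(\tilde E_i\zeta_l)(x_l)$ on the other. Summing over complete periods of length $m$, we obtain
$$\frac1L\sum_ly_l(x)=\mu b_{i-1}+\mu'b_i+O(1/L),\qquad\mu,\mu'\ge0,\quad\mu+\mu'\le1.$$
By Lemma 4, this is at least $-1-O(1/L)$. Outside $Q$ the sum vanishes. At the end of sweep $N$, and for $x\in Q_{mL}$, it equals $b_N+O(1/L)=-1+O(1/L)$.

Finally, a single factor changes at most one $y_l$ by more than $1/L$, and it changes that one by at most $2C_*$. By (17), the change $\alpha P_\phi y$ is therefore $O(1/L)$ for large $J$. Taking first $L$ and then $J$ large proves all three assertions. ∎

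## Some remarks

The parallel method of [THX01] has a step size that tends to zero as levels are added. The V-cycle was thus the natural candidate for a uniform estimate. Corollary 1 excludes every estimate $d_n\le\omega_nd_0$ with $\omega_n\to0$ independent of $J$, even if $\omega_n$ may depend on $f$, $\psi$ and $u^0$. Assumptions on the free boundary or on strict complementarity cannot restore it, since in the simplest example the contact set is empty.

Our initial functions are rough, and the meshes may have to be extremely fine. The result therefore does not conflict with the experiments in [THX01]. It says nothing about a fixed smooth initial function or about nested iteration. We have not treated other orderings, nonuniform meshes, or the variants with restricted obstacles or truncated basis functions.
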